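# On the Exact Trade-off Between 1-Norm and 2-Norm Latents in Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Inception probabilistic circuits have latent variables of two kinds: 1-norm latents, summed outside a square, and 2-norm latents, summed inside it. Monotone and squared circuits are the two extreme cases. Separations between these classes are known, but they do not say what likelihood a circuit of a given size can reach. We answer this question for Gaussian data. For circuits with $N_1$ 1-norm states and $N_2$ 2-norm states at a region, we bound the KL divergence from below by an explicit function of $N_1$, $N_2$ and the canonical correlations across that region. The bound has no error term and allows complex parameters and arbitrary input functions. Real circuits attain it asymptotically for every choice of growth rates of $N_1$ and $N_2$. The losses add along a tree, which gives the optimal loss per dimension for Gaussian tree models. It follows that a single real square is optimal for a fixed parameter count, while a fixed running time can require both kinds of latent. The proof rests on a new sharp inequality for positive semidefinite factorizations.

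## 1 Introduction

Probabilistic circuits (PCs) describe distributions by sums and products arranged so that marginals can be computed exactly. Their output must be non-negative. *Monotone* PCs ensure this through non-negative weights, and *squared* PCs by squaring a circuit with arbitrary weights (Loconte et al. 2024).

Wang and Van den Broeck (2025) showed that either class can be exponentially smaller than the other, and they combined the two in *Inception PCs*. The tensorized form of this model has two width parameters, $N_1$ and $N_2$. They asked how these should be traded against each other, and whether complex parameters help. In their experiments, the best model under a fixed computational budget used both kinds of latent.

Existing separations do not address these questions. They concern exact representation of specially constructed functions, whereas a trained circuit is usually far too small to represent its target. The relevant quantity is the log-likelihood that the circuit must give up, as a function of $(N_1,N_2)$. This is hard to bound because the likelihood places no constraint on the signs or phases inside the square, so a lower bound must cover every choice of them.

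We determine this function for Gaussian targets. To our knowledge, only its monotone face $N_2=1$ has appeared before, as a relaxation of Wyner's common information (Sula and Gastpar 2019). Our contributions are:

- We give a formula for the optimal KL divergence across a region (Theorem 1). It is a lower bound in every dimension and is asymptotically tight. The lower bound extends to non-Gaussian targets.
- We show that these losses add along a tree, with asymptotic equality for Gaussian tree models (Theorem 2).
- We prove the underlying sharp inequality for functions $\operatorname{Tr}A(\mathbf x)B(\mathbf y)$ with $A,B$ positive semidefinite (Theorem 3).
- We construct optimal tensorized circuits and determine when a time budget requires both kinds of latent (Section 5).

## 2 Preliminaries

**Notation.** Logarithms are natural, $t_+=\max(t,0)$, and $h$ is differential entropy. PSD means complex Hermitian positive semidefinite. For PSD $A$ and $B$, $\operatorname{Tr}(AB)^\alpha$ is the sum of the $\alpha$-th powers of the eigenvalues of $AB$. Covariance matrices of targets are positive definite.

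An Inception PC is a smooth, structured-decomposable circuit $f$ over observed variables $\mathbf V$ and categorical latents $\mathbf U,\mathbf W$. Its density is

$$q(\mathbf v)\propto\sum_{\mathbf u}\Big|\sum_{\mathbf w}f(\mathbf v,\mathbf u,\mathbf w)\Big|^2 .$$

Here $\mathbf V$ is real-valued, and the input functions are arbitrary square-integrable complex functions. The scopes in $\mathbf V$ are called *regions* and form a tree, the *vtree*. In the *tensorized* architecture, a region outputs $N_1N_2$ nodes indexed by $(k,j)$. Node $(k,j)$ feeds a product node of the parent region, which also contains the indicators that the parent's latents equal $k$ and $j$.

Our lower bounds use only the following consequence of this structure.

**Definition 1 (Type).** A density $q(\mathbf x,\mathbf y)$ has *type* $(N_1,N_2)$ if

$$q(\mathbf x,\mathbf y)=\sum_{k=1}^{N_1}\operatorname{Tr}A_k(\mathbf x)B_k(\mathbf y)$$

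for integrable functions $A_k,B_k$ with values in the $N_2\times N_2$ PSD matrices.

**Lemma 1.** *A tensorized Inception PC has type $(N_1,N_2)$ between any region $\mathbf X$ and its complement $\mathbf Y$. The type of $q$ is preserved by marginalizing coordinates and by invertible affine maps of either side. It is also preserved by passing to $p(\mathbf x)q(\mathbf y\mid\mathbf x)$, for any density $p(\mathbf x)$ that vanishes wherever $q(\mathbf x)$ does.*

*Proof.* The circuit is linear in the output nodes of the region. After summing out $\mathbf W$, it equals $\sum_k a_k(\mathbf x,\mathbf u')^{\mathsf T}b_k(\mathbf y,\mathbf u'')$ with $a_k,b_k\in\mathbb C^{N_2}$. Here $\mathbf u'$ and $\mathbf u''$ are the 1-norm latents inside and outside the region. Because of the parent's indicator, at most one $b_k$ is nonzero for each $\mathbf u''$. So we take $A_k=\sum_{\mathbf u'}a_ka_k^*$ and $B_k=\sum_{\mathbf u''}\bar b_kb_k^{\mathsf T}$, up to normalization.

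Marginalization and affine maps act on $A_k$ and $B_k$ separately. For the last claim, compress $A_k$ to the range of $\int B_k$ and multiply it by $p(\mathbf x)/q(\mathbf x)$. The result is integrable because its trace against $\int B_k$ is at most $p(\mathbf x)$. ∎

A structured monotone PC of width $N$ has type $(N,1)$. A squared PC of width $N$, or a locally purified state of bond dimension $N$, has type $(1,N)$. A sum of $r$ compatible squares of width $N$ has type $(r,N)$, and so does the product of one such square with a compatible monotone PC of width $r$.

**Definition 2 (Canonical correlations).** The canonical correlations $\rho_1,\dots,\rho_m\in(0,1)$ of $(\mathbf X,\mathbf Y)$ are the nonzero singular values of $\Sigma_{\mathbf X}^{-1/2}\Sigma_{\mathbf{XY}}\Sigma_{\mathbf Y}^{-1/2}$.

After an affine map on each side, a Gaussian consists of independent pairs $(X_i,Y_i)$ with correlations $\rho_i$, together with coordinates independent of everything else. We call this its *canonical form*.

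## 3 Expressive Efficiency of Inception PCs on Gaussian Data

### 3.1 The Optimal Loss Across a Region

We first define the loss for one pair with correlation $\rho$, given *rates* $R_1,R_2\ge0$. The rates are the shares of $\ln N_1$ and $\ln N_2$ spent on that pair. The function

$$g(\omega)=\omega\coth\omega-\ln(2\sinh\omega)$$

is a decreasing bijection of $(0,\infty)$. For $R_2>0$, put

$$r=\tanh\big((\operatorname{artanh}\rho-R_1)_+\big),\qquad \omega=g^{-1}(R_2),\qquad \delta=\operatorname{arcosh}\max(1,\,r\cosh\omega),$$

and define

$$D_\rho(R_1,R_2)=\frac12\ln\frac{\sinh(\omega+\delta)}{\sinh(\omega-\delta)}-\delta\coth\omega. \tag{1}$$

For $R_2=0$, put $D_\rho(R_1,0)=-\frac12\ln(1-r^2)$. The 1-norm latents reduce the correlation from $\rho$ to $r$, and the 2-norm latents approximate what remains.

**Lemma 2.** *$D_\rho$ is continuous on $[0,\infty)^2$. In the interior,*

$$-\frac{\partial D_\rho}{\partial R_1}=\frac{\sinh\delta}{\sinh\omega},\qquad -\frac{\partial D_\rho}{\partial R_2}=\frac\delta\omega .$$

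*These satisfy $0\le\sinh\delta/\sinh\omega\le\delta/\omega\le1$, with strict inequalities when $\delta>0$.*

For several pairs, the rates are divided optimally:

$$\mathcal D(R_1,R_2)=\min\Big\{\sum_iD_{\rho_i}(R_1^i,R_2^i):\ R_1^i,R_2^i\ge0,\ \sum_iR_1^i=R_1,\ \sum_iR_2^i=R_2\Big\}.$$

If there are no pairs, $\mathcal D=0$.

**Theorem 1 (Optimal loss).** *Let $p(\mathbf x,\mathbf y)$ be Gaussian, and let $\mathcal D$ be defined from its canonical correlations.*

*(a) Every density $q$ of type $(N_1,N_2)$ satisfies*

$$\mathrm{KL}(p\,\|\,q)\ \ge\ \mathcal D(\ln N_1,\ln N_2).$$

*(b) Fix $R_1,R_2\ge0$. Let $L_n$ be the infimum of $\mathrm{KL}(p^{\otimes n}\|q)$ over densities of type $(\lfloor e^{nR_1}\rfloor,\lfloor e^{nR_2}\rfloor)$. Then*

$$n\mathcal D(R_1,R_2)\ \le\ L_n\ \le\ n\mathcal D(R_1,R_2)+o(n).$$

*(c) Let $\tilde p$ be any density with the mean and covariance of $p$, and suppose $\Delta=\mathrm{KL}(\tilde p\|p)$ is finite. Every $q$ of type $(N_1,N_2)$ satisfies $\mathrm{KL}(\tilde p\|q)\ge\mathcal D(\ln N_1+\Delta,\ln N_2)$.*

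*Proof.* (Sketch) Section 4 gives a linear lower bound for each possible slope of $\mathcal D$, and Section 5 gives matching circuits. Convex duality combines them. The full argument is in Appendix A.4. ∎

The value $\mathcal D(0,0)$ is the mutual information $I(\mathbf X;\mathbf Y)$. By Lemma 2, part (a) therefore strengthens the capacity bound $I(\mathbf X;\mathbf Y)-\ln(N_1N_2)$.

The formula also shows where squaring helps most. The loss vanishes at $R_1=\operatorname{artanh}\rho$ for monotone circuits and at $R_2=g(\operatorname{arcosh}(1/\rho))$ for squared circuits. As $\rho\to1$, the ratio of these rates tends to one. As $\rho\to0$, they behave like $\rho$ and $\frac12\rho^2\ln(1/\rho)$. The advantage of 2-norm latents is thus greatest when the dependence is spread over many weak correlations.

### 3.2 Losses Add Along a Tree

Let $T$ be a rooted tree whose vertices $v$ hold blocks of variables $\mathbf V_v$. Order the vertices so that parents precede children. We say that $q$ has type $(N_1,N_2)$ *on $T$* if it has this type across the cut defined by each edge. By Lemma 1, this includes tensorized Inception PCs with the hidden Chow–Liu tree structure of $T$ (Liu and Van den Broeck 2021). When $T$ is a path, it includes hidden Markov models and matrix product state Born machines.

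**Theorem 2 (Additivity).** *Let $p$ be Gaussian. Define $\mathcal D_v$ from the canonical correlations between $\mathbf V_v$ and the earlier blocks $\mathbf V_{<v}$. Every $q$ of type $(N_1,N_2)$ on $T$ satisfies*

$$\mathrm{KL}(p\|q)\ge\sum_{v\ne\mathrm{root}}\mathcal D_v(\ln N_1,\ln N_2).$$

*If $p$ is Markov on $T$, the optimal loss for $p^{\otimes n}$ at type $(\lfloor e^{nR_1}\rfloor,\lfloor e^{nR_2}\rfloor)$ on $T$ is $n\sum_{v\ne\mathrm{root}}\mathcal D_v(R_1,R_2)+o(n)$.*

*Proof.* We may assume that the divergence is finite. By the chain rule,

$$\mathrm{KL}(p\|q)=\sum_v\mathrm{KL}\big(p(\mathbf V_{\le v})\,\big\|\,p(\mathbf V_{<v})\,q(\mathbf V_v\mid\mathbf V_{<v})\big).$$

The edge above $v$ separates $\mathbf V_v$ from $\mathbf V_{<v}$. By Lemma 1, the second argument of each non-root term has type $(N_1,N_2)$, so Theorem 1 applies to it.

If $p$ is Markov, $\mathcal D_v$ is determined by the joint law of $\mathbf V_v$ and its parent block. Take a nearly optimal $q_v$ for $n$ copies of these two blocks, and set

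$$q=p^{\otimes n}(\mathbf V_{\mathrm{root}})\prod_{v\ne\mathrm{root}}q_v(\mathbf V_v\mid\mathbf V_{\mathrm{pa}(v)}).$$

Only one factor crosses each edge, so $q$ has the required type, as in Lemma 1. Its loss is a sum of conditional divergences, each at most the joint divergence of the corresponding $q_v$. ∎

With the real circuits of Section 5 as the $q_v$, this $q$ is a real Inception PC with one latent of each kind per edge. Its input functions at a vertex depend on the latents of all incident edges, so it is more general than the tensorized architecture.

## 4 A Sharp Inequality for Sums-of-Squares-of-Sums

Fix $\beta\in(0,1)$ and put $\alpha=1/(1+\beta)$. For $z=\cosh\chi$ with $\chi>0$, define

$$\varphi(z)=\frac{\sinh((1-\alpha)\chi)}{\sinh(\alpha\chi)},\qquad \Lambda(z)=\ln(2\sinh\chi)-\frac1\alpha\ln(2\sinh\alpha\chi).$$

For $\mathbf x,\mathbf y\in\mathbb R^m$, use the coordinates $\xi_i^\pm=(x_i\pm y_i)/\sqrt2$. Given $z_1,\dots,z_m>1$, put $\theta_i=\varphi(z_i)\in(0,\beta)$. Let $\mu$ and $\nu$ be the centered Gaussian densities under which these coordinates are independent, with

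$$\operatorname{Var}_\mu\xi_i^\pm=\frac1{z_i\mp1},\qquad \operatorname{Var}_\nu\xi_i^\pm=\frac{1\pm\theta_i}{z_i\mp1}.$$

**Theorem 3.** *Let $\theta\ge\max_i\theta_i$ and $s=1/(1+\theta)$. For integrable PSD-valued functions $A,B$ of any matrix size, $q=\operatorname{Tr}A(\mathbf x)B(\mathbf y)$ satisfies*

$$\Big(\int(q/\mu)^s\,\nu\Big)^{1/s}\le e^{-\sum_i\Lambda(z_i)}\,\Big[\operatorname{Tr}(\bar A\bar B)^\alpha\Big]^{1/\alpha},\qquad \bar A=\int A,\quad \bar B=\int B. \tag{2}$$

*Proof.* (Sketch) We multiply $A$ and $B$ by Gaussian windows that shrink to points. The logarithm of the trace in (2) then satisfies a differential inequality that does not depend on the matrix size. A Gaussian smoothing makes its coefficients small enough to give a monotone quantity, which runs from the right side of (2) to the left side. The full proof is in Appendix A.2. ∎

To apply the theorem, fix $0<\theta<\beta<1$. The functions $\sinh\beta\omega/\sinh\omega$ and $\cosh\beta\omega/\cosh\omega$ decrease to zero from $\beta$ and $1$ respectively. Let $\omega_i>0$ be the least $\omega$ at which the first is at most $\theta$ and the second is at most $\rho_i$. Set

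$$\delta_i=\beta\omega_i,\quad r_i=\frac{\cosh\delta_i}{\cosh\omega_i},\quad R_1^i=\operatorname{artanh}\rho_i-\operatorname{artanh}r_i,\quad R_2^i=g(\omega_i). \tag{3}$$

**Proposition 1.** *With $\tilde p$, $\Delta$ and $q$ as in Theorem 1(c), the rates (3) satisfy*

$$\mathrm{KL}(\tilde p\|q)+\theta(\ln N_1+\Delta)+\beta\ln N_2\ \ge\ \sum_i\Big[D_{\rho_i}(R_1^i,R_2^i)+\theta R_1^i+\beta R_2^i\Big].$$

*Proof.* Pass to centered canonical coordinates and marginalize the unpaired ones. This preserves the type and increases neither divergence.

Take $z_i=\cosh(\omega_i+\delta_i)$. Then $\theta_i=\sinh\delta_i/\sinh\omega_i\le\theta$, with equality whenever $R_1^i>0$.

Let $\pi_k=\operatorname{Tr}\bar A_k\bar B_k$, so that $\sum_k\pi_k=1$. Hölder's inequality gives $[\operatorname{Tr}(\bar A_k\bar B_k)^\alpha]^{1/\alpha}\le N_2^\beta\pi_k$ and $\sum_k\pi_k^s\le N_1^{1-s}$. Since $t\mapsto t^s$ is subadditive, applying (2) to each component gives

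$$\frac1s\ln\int(q/\mu)^s\nu\le\theta\ln N_1+\beta\ln N_2-\sum_i\Lambda(z_i). \tag{4}$$

We next bound the integral from below. The sum-to-product formulas give

$$\frac{\operatorname{Var}_\nu\xi_i^+}{\operatorname{Var}_\nu\xi_i^-}=\coth\frac{\omega_i+\delta_i}2\coth\frac{\omega_i-\delta_i}2=\frac{1+r_i}{1-r_i}.$$

Rescale each pair so that $\xi_i^-$ has the same variance under $\tilde p$ and $\nu$. The variance of $\xi_i^+$ under $\tilde p$ is then $e^{2R_1^i}$ times its variance under $\nu$. Hence $h(\tilde p)=h(\nu)+\sum_iR_1^i-\Delta$.

The function $\ln(\nu/\mu^s)$ is a constant plus a diagonal quadratic form, with no $\xi_i^+$ term when $\theta_i=\theta$. It therefore has the same mean under $\tilde p$ as under $\nu$, namely $s\,\mathrm{KL}(\nu\|\mu)-(1-s)h(\nu)$. By Jensen's inequality,

$$\frac1s\ln\int(q/\mu)^s\nu\ \ge\ \frac1s\,\mathbb E_{\tilde p}\ln\frac{q^s\nu}{\mu^s\tilde p}=-\mathrm{KL}(\tilde p\|q)+\theta\Big(\sum_iR_1^i-\Delta\Big)+\mathrm{KL}(\nu\|\mu).$$

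Finally, $\mathrm{KL}(\nu\|\mu)=-\frac12\sum_i\ln(1-\theta_i^2)$ and $1-\theta_i^2=\sinh(\omega_i+\delta_i)\sinh(\omega_i-\delta_i)/\sinh^2\omega_i$. Thus

$$\Lambda(z_i)-\tfrac12\ln(1-\theta_i^2)=\frac12\ln\frac{\sinh(\omega_i+\delta_i)}{\sinh(\omega_i-\delta_i)}-\beta\ln(2\sinh\omega_i)=D_{\rho_i}(R_1^i,R_2^i)+\beta R_2^i .$$

Combining the last two displays with (4) proves the claim. ∎

## 5 Optimal Tensorized Inception PCs

The lower bound allows complex weights, multivariate inputs and unlimited latents on each side of the cut. In canonical coordinates, none of these is needed to attain it.

**Proposition 2.** *Let $p$ be a Gaussian in canonical form, and fix $R_1,R_2\ge0$. On any vtree for $p^{\otimes n}$ whose root separates $\mathbf X$ from $\mathbf Y$, there is a tensorized Inception PC $q$ with real weights, real univariate inputs, $N_1\le e^{nR_1}$ and $N_2\le e^{nR_2}$, such that*

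$$\mathrm{KL}(p^{\otimes n}\|q)\le n\mathcal D(R_1,R_2)+o(n).$$

*Proof.* (Sketch) The 1-norm latent selects a common shift of $\mathbf x$ and $\mathbf y$ from a random codebook. The 2-norm latents compute a Gegenbauer polynomial in the cosine of the angle between the shifted vectors. See Appendix A.3. ∎

A tensorized region has $N_1^2N_2^2$ parameters, and a forward pass through its materialized form costs $N_1^2N_2^3$ operations (Wang and Van den Broeck 2025, Table 1). The two budgets favor different architectures.

**Corollary 1 (Optimal allocation).**

*(a) For every Gaussian, $\mathcal D(0,R_1+R_2)\le\mathcal D(R_1,R_2)$. So for a fixed parameter count, a single real square is asymptotically optimal.*

*(b) Consider minimizing $D_\rho$ subject to $2R_1+3R_2=C$, where $C>0$ and both $(C/2,0)$ and $(0,C/3)$ have positive loss. The monotone allocation $(C/2,0)$ is optimal if and only if $r\ge2/3$ there. The squared allocation $(0,C/3)$ is optimal if and only if $\omega\sinh\delta/(\delta\sinh\omega)\le2/3$ there. In particular, every optimal allocation uses both kinds of latent when*

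$$\tanh(\operatorname{artanh}\rho-C/2)<2/3\le\rho .$$

*Proof.* Part (a) follows from Lemma 2 and Proposition 2.

For (b), $D_\rho$ is convex by Appendix A.4. Its derivative along the budget line, in the direction $(-1/2,1/3)$, is $\sinh\delta/(2\sinh\omega)-\delta/(3\omega)$. At the monotone end this tends to $r/2-1/3$. The signs at the two ends give the two criteria. At the squared end, $\omega\sinh\delta/(\delta\sinh\omega)>\cosh\delta/\cosh\omega=\rho$, because $\tanh t/t$ is decreasing. ∎

For example, at $\rho=0.8$ the loss per pair vanishes at $C\approx2.20$ for monotone circuits and at $C\approx2.25$ for squared circuits. It already vanishes at $(R_1,R_2)=(0.70,0.172)$, where $C<1.92$. On the vtrees of Proposition 2, the Inception PC is then cheaper than both by a factor exponential in $n$.

## 6 Related Work

Separations among monotone, squared and sum-of-squares models were proved by Glasser et al. (2019), Loconte et al. (2024), Loconte, Mengel and Vergari (2025), Wang and Van den Broeck (2025), and Gonçalves and Zuidberg Dos Martires (2026). Shao and Liu (2026) study how much of their mutual information capacity trained PCs use. For Gaussian targets, Rohrbach et al. (2020) and Manabe and Sano (2024) give upper bounds on tensor network ranks, the latter through canonical correlations. Those bounds concern the approximation of one specified function, while Theorem 1 ranges over all signs, phases and sums of squares.

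Definition 1 is a continuous version of block PSD rank, which Lin, Wei and Yao (2020) relate to generating correlations from shared randomness and entanglement. The zero-loss problems on the two axes correspond to common information (Wyner 1975) and to the asymptotic entanglement cost studied by Terhal et al. (2002). The function $\mathcal D(\cdot,0)$ is the inverse of the relaxed Gaussian common information computed by Sula and Gastpar (2019). We claim no novelty for that face.

The Gaussian windows in Theorem 3 are those of stochastic localization (Eldan 2013). Coupling the windows on the two sides follows Neveu's (1976) proof of Gaussian hypercontractivity. The construction in Proposition 2 combines standard random covering with the Gegenbauer polynomials of linear degree used by Kabatiansky and Levenshtein (1978) for spherical codes.

## 7 Conclusion

We have determined how the best achievable likelihood on Gaussian data depends on the numbers of 1-norm and 2-norm states, across one region and along a Markov tree. To leading order, complex parameters give no gain in this setting. The reason to combine the two kinds of latent is running time.

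Our lower bounds hold in every dimension, but the matching constructions are asymptotic. The optimal total loss remains open for Gaussians that are not Markov on the circuit's tree. So does the corresponding trade-off for binary data.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

Suppose $\delta>0$, and put $Q=\sinh^2\omega-\sinh^2\delta$. We have $R_1=\operatorname{artanh}\rho-\operatorname{artanh}(\cosh\delta/\cosh\omega)$ and $R_2=g(\omega)$. Differentiating these and (1) gives

$$dR_1=\frac{\cosh\delta\sinh\omega\,d\omega-\cosh\omega\sinh\delta\,d\delta}{Q},\qquad dR_2=-\frac{\omega\,d\omega}{\sinh^2\omega},$$

$$dD_\rho=\frac{\coth\omega\sinh^2\delta\,d\delta-\sinh\delta\cosh\delta\,d\omega}{Q}+\frac{\delta\,d\omega}{\sinh^2\omega}=-\frac{\sinh\delta}{\sinh\omega}\,dR_1-\frac\delta\omega\,dR_2 .$$

Both derivatives tend to zero with $\delta$, and $D_\rho=0$ where $\delta=0$. So the formulas hold throughout the interior. The inequalities follow from $\delta<\omega$ and the convexity of $\sinh$.

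In particular $D_\rho$ is Lipschitz on $\{R_2>0\}$. As $\omega\to\infty$ with $r>0$ fixed, $\omega-\delta\to\ln(1/r)$, so (1) tends to $-\frac12\ln(1-r^2)$. For $r=0$ both expressions vanish. This gives continuity at $R_2=0$. ∎

### A.2 Proof of Theorem 3

We may assume that $A$ and $B$ are continuous and compactly supported, with $\bar A,\bar B$ positive definite. Indeed, such functions are dense in $L^1$ among PSD-valued functions. The right side of (2) is continuous under this approximation, and Fatou's lemma applies to the left side along a subsequence.

For $a,b\in\mathbb R^m$ and $t\ge0$, define

$$A_t(a)=\int A(\mathbf x)e^{a\cdot\mathbf x-t|\mathbf x|^2/2}\,d\mathbf x,\qquad F(t,a,b)=\frac1\alpha\ln\operatorname{Tr}\big(A_t(a)B_t(b)\big)^\alpha,$$

with $B_t(b)$ defined in the same way. Both matrices are positive definite, so $F$ is smooth. Subscripts on scalar functions denote partial derivatives.

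**Lemma 3.** *For each $i$, suppose that $c_i\le1$, $\ell_i\ge0$ and*

$$c_i\cosh\chi+\ell_i\le\sinh\chi\coth\alpha\chi\qquad\text{for all }\chi>0. \tag{5}$$

*Then*

$$2F_t+|\nabla_{a,b}F|^2+\sum_i\big[c_i(F_{a_ia_i}+F_{b_ib_i})+2\ell_iF_{a_ib_i}\big]\le0 .$$

*Proof.* Fix $(t,a,b)$. The function $F$ is unchanged by $A\mapsto MAM^*$, $B\mapsto(M^*)^{-1}BM^{-1}$. Write $A_t^{1/2}B_tA_t^{1/2}=OS^2O^*$, with $O$ unitary and $S=\operatorname{diag}(s_j)$ positive. Taking $M=S^{1/2}O^*A_t^{-1/2}$, we may assume $A_t(a)=B_t(b)=S$. Put

$$\lambda_j=s_j^2,\qquad \pi_j=\frac{\lambda_j^\alpha}{\sum_l\lambda_l^\alpha},\qquad\langle X\rangle=\sum_j\pi_jX_{jj}.$$

For $\psi(\lambda)=\lambda^\alpha$ and any small matrix $E$, Cauchy's integral formula gives

$$\operatorname{Tr}\psi(S^2+E)=\sum_j\psi(\lambda_j)+\sum_j\psi'(\lambda_j)E_{jj}+\frac12\sum_{j,l}\psi'[\lambda_j,\lambda_l]E_{jl}E_{lj}+O(\|E\|^3). \tag{6}$$

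Here $\psi'[\cdot,\cdot]$ is the divided difference of $\psi'$. In particular, replacing $A_t(a)$ by $S^{1/2}(I+\epsilon X)S^{1/2}$ changes $F$ by $\epsilon\langle X\rangle$ to first order.

Fix $i$. The PSD-valued measure

$$d\mathsf P=S^{-1/2}A(\mathbf x)S^{-1/2}e^{a\cdot\mathbf x-t|\mathbf x|^2/2}\,d\mathbf x$$

has total mass $I$. Set $X=\int x_i\,d\mathsf P$ and

$$\Gamma=\int x_i^2\,d\mathsf P-X^2=\int(x_iI-X)\,d\mathsf P\,(x_iI-X)\succeq0 .$$

Define $Y$ and $\Gamma'$ from $B$ in the same way. Then $F_{a_i}=\langle X\rangle$ and $F_{b_i}=\langle Y\rangle$. Also, $-2F_t$ is the sum over $i$ of $\langle X^2+\Gamma+Y^2+\Gamma'\rangle$.

Shifting $a_i$ by $\epsilon$ turns $A_t(a)$ into $S^{1/2}(e^{\epsilon X}+\epsilon^2\Gamma/2)S^{1/2}+O(\epsilon^3)$. So the Hessian of $F$ in $(a_i,b_i)$ is $\operatorname{diag}(\langle\Gamma\rangle,\langle\Gamma'\rangle)$ plus the Hessian at zero of

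$$J(\epsilon,\eta)=\frac1\alpha\ln\operatorname{Tr}\big(e^{\epsilon X}Se^{\eta Y}S\big)^\alpha .$$

Since $c_i\le1$, it suffices to prove

$$c_i(J_{\epsilon\epsilon}+J_{\eta\eta})+2\ell_iJ_{\epsilon\eta}\le\langle X^2\rangle-\langle X\rangle^2+\langle Y^2\rangle-\langle Y\rangle^2. \tag{7}$$

Neither side changes when multiples of $I$ are added to $X$ and $Y$, so assume $\langle X\rangle=\langle Y\rangle=0$. The Hessian of $J$ is then the Hessian of the trace divided by $\alpha\sum_j\lambda_j^\alpha$.

For given $j,l$, write $\chi=\chi_{jl}=|\ln(s_j/s_l)|$. Ratios at $\chi=0$ are read as limits. By (6), after symmetrizing in $j$ and $l$, the coefficient of $|X_{jl}|^2$ in the second $\epsilon$-derivative of the trace is

$$\frac{\lambda_j\psi'(\lambda_j)+\lambda_l\psi'(\lambda_l)}2+\lambda_j\lambda_l\,\psi'[\lambda_j,\lambda_l]=\alpha(s_js_l)^\alpha\,\frac{\sinh\alpha\chi\,\cosh\chi}{\sinh\chi}.$$

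The same holds for $Y$ and $\eta$. The coefficient of $X_{jl}Y_{lj}$ in the mixed derivative is

$$s_js_l\big(\psi'(\lambda_j)+\lambda_l\,\psi'[\lambda_j,\lambda_l]\big)=\alpha(s_js_l)^\alpha\,\frac{\sinh\alpha\chi}{\sinh\chi}.$$

Since $\lambda_j^\alpha+\lambda_l^\alpha=2(s_js_l)^\alpha\cosh\alpha\chi$, the left side of (7) equals

$$\sum_{j,l}\frac{\pi_j+\pi_l}2\,\frac{\tanh\alpha\chi_{jl}}{\sinh\chi_{jl}}\Big[c_i\cosh\chi_{jl}\,\big(|X_{jl}|^2+|Y_{jl}|^2\big)+2\ell_i\operatorname{Re}(X_{jl}Y_{lj})\Big].$$

Now use $2\operatorname{Re}(X_{jl}Y_{lj})\le|X_{jl}|^2+|Y_{jl}|^2$ and (5). The sum is at most

$$\sum_{j,l}\frac{\pi_j+\pi_l}2\big(|X_{jl}|^2+|Y_{jl}|^2\big)=\langle X^2\rangle+\langle Y^2\rangle .$$

This proves (7). ∎

Because the supports are compact, these formulas also show that every derivative of $F$ appearing in Lemma 3 is bounded.

**Choosing the coefficients.** We claim that $\varphi$ is positive, decreasing and convex in $z$. With $\omega=\alpha\chi$, the product formula for $\sinh$ gives

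$$\varphi=\beta\prod_{j\ge1}\Big(\beta^2+\frac{1-\beta^2}{1+\omega^2/(j\pi)^2}\Big).$$

Each factor is positive, decreasing and convex in $\omega^2$, so the product is too. Moreover $\omega^2$ is increasing and concave in $z$, because $\cosh\sqrt t$ is increasing and convex in $t$. This proves the claim.

The right side of (5) equals $\cosh\chi+\varphi(\cosh\chi)$. By convexity, its tangent line at any $z>1$ satisfies the hypotheses of Lemma 3. That line has coefficients

$$c=1+\varphi'(z),\qquad \ell=\varphi(z)-z\varphi'(z).$$

Put $\kappa^\pm=c\pm\ell$, $v^\pm=1/(z\mp1)$ and $n^\pm=(1\pm\varphi)v^\pm$. Differentiation in $z$ gives

$$(v^\pm)'=-(v^\pm)^2,\qquad (n^\pm)'=-\kappa^\pm(v^\pm)^2,\qquad -2\Lambda'=\frac{2\varphi}{z^2-1}=\sum_\pm(\kappa^\pm-1)v^\pm. \tag{8}$$

We also have $0<\kappa^-\le1$. The upper bound is immediate. For the lower bound, $(\kappa^-)'=(z+1)\varphi''\ge0$, and expansion at $\chi=0$ gives $\kappa^-(1^+)=(1-\beta)(3+\beta)/(3+3\beta)$.

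**Subtracting the Gaussian solution.** Index the $2m$ coordinates by $j=(i,\pm)$. Let $v_j(t),\kappa_j(t),n_j(t)$ be the functions above evaluated at $z_i+t$, and put $\zeta_j=(a_i\pm b_i)/\sqrt2$. In these coordinates Lemma 3 reads

$$2F_t+\sum_j\big(F_{\zeta_j}^2+\kappa_jF_{\zeta_j\zeta_j}\big)\le0 .$$

By (8), equality holds for

$$F^0=\frac12\sum_j\Big(v_j(t)\zeta_j^2+\ln\frac{v_j(t)}{v_j(0)}\Big)+\sum_i\Lambda(z_i+t).$$

Let $H(t,\eta)$ be $F-F^0$ evaluated at $\zeta_j=\eta_j/v_j(t)$. This substitution absorbs the cross term $2\nabla F^0\cdot\nabla(F-F^0)$ and leaves

$$2H_t+\sum_jv_j^2\big(H_{\eta_j}^2+\kappa_jH_{\eta_j\eta_j}\big)\le0. \tag{9}$$

The value $e^{H(0,0)}$ is the right side of (2).

Let $G=q/\mu$, which is continuous and compactly supported. Below, $Z$ denotes a standard Gaussian vector, and square roots and products of vectors are coordinatewise. We have $\operatorname{Tr}(A_tB_t)^\alpha\ge(\operatorname{Tr}A_tB_t)^\alpha$, so completing the square gives

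$$H(t,\eta)\ge\ln\mathbb E\,G\big(\eta+\sqrt{v(t)}\,Z\big)-\sum_i\Lambda(z_i+t). \tag{10}$$

On bounded time intervals, $H$ is bounded above, and $H$ and the derivatives in (9) grow at most quadratically in $\eta$. This justifies the differentiations under Gaussian expectations that follow.

**Smoothing.** The coefficients $\kappa^+$ can exceed $1+\theta$, and we remove this excess by smoothing. For $j=(i,+)$, set

$$\sigma_j=(1+\theta_i)v_j-n_j=\big(\theta_i-\varphi(z_i+t)\big)v_j,\qquad \bar\kappa_j=1+\theta_i .$$

For $j=(i,-)$, set $\sigma_j=0$ and $\bar\kappa_j=\kappa_j$. In both cases,

$$0\le\sigma_j\le v_j,\qquad\sigma_j(0)=0,\qquad\sigma_j'=(\kappa_j-\bar\kappa_j)v_j^2,\qquad0<\bar\kappa_j\le1/s .$$

Define $\bar H(t,\eta)=\mathbb E\,H(t,\eta+\sqrt{\sigma(t)}\,Z)$. Average (9), and apply Jensen's inequality to the squared derivatives. The change in $\sigma$ contributes $\sum_j\sigma_j'\bar H_{\eta_j\eta_j}$ to $2\bar H_t$. So $\bar H$ satisfies (9) with $\bar\kappa_j$ in place of $\kappa_j$. Since $s\bar\kappa_j\le1$, the function $\Psi=e^{s\bar H}$ satisfies

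$$2\Psi_t+\sum_jv_j^2\bar\kappa_j\,\Psi_{\eta_j\eta_j}\le0 .$$

Let $\tau_j(t)=\int_0^tv_j^2\bar\kappa_j=n_j(0)-n_j(t)-\sigma_j(t)$. The last inequality says that $\mathbb E\,\Psi(t,\sqrt{\tau(t)}\,Z)$ is non-increasing. Hence

$$\mathbb E\,\Psi\big(t,\sqrt{\tau(t)}\,Z\big)\le e^{sH(0,0)}\qquad\text{for all }t\ge0. \tag{11}$$

**Passing to the limit.** As $t\to\infty$, we have $v_j,\sigma_j\to0$ and $\Lambda(z_i+t)\to0$. Also $\tau_j\to n_j(0)$, which is the variance of coordinate $j$ under $\nu$.

Suppose $\eta(t)\to\eta$ and $G(\eta)>0$. For a fixed vector $Z'$, the quantity

$$\ln\mathbb E_Z\,G\big(\eta(t)+\sqrt\sigma\,Z'+\sqrt v\,Z\big)$$

tends to $\ln G(\eta)$. Restrict the expectation to $|Z+\sqrt{\sigma/v}\,Z'|\le1$. Since $\sigma\le v$, this shows that for all large $t$ the quantity is at least $-K_0-(1+|Z'|)^2/2$, with $K_0$ independent of $t$ and $Z'$. By (10) and Fatou's lemma over Gaussian $Z'$, we get $\liminf\bar H(t,\eta(t))\ge\ln G(\eta)$.

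A second use of Fatou's lemma, in (11), gives $\int G^s\nu\le e^{sH(0,0)}$. This is (2). ∎

### A.3 Proof of Proposition 2

Unpaired coordinates are modeled exactly by univariate factors, so we omit them. Take an optimal allocation. Discard any rate that does not reduce the loss, and decrease the remaining positive rates slightly. By continuity, we may then assume that $R_1^i\le\operatorname{artanh}\rho_i$, and that for each $i$ either $R_2^i=0$ or $r_i\cosh\omega_i>1$. We may also exceed the resulting rates by a small $\epsilon$ whenever the original total was positive.

Write $\gamma_r$ for the Gaussian density on $n$ copies of the pairs, with unit variances and correlations $r_i$. Write $\gamma_0$ for the standard Gaussian density.

**The squared component.** Fix $i$ and drop it from the notation, so that $\mathbf x,\mathbf y\in\mathbb R^n$. Let $P_j$ be the orthonormal polynomials for the cosine of the angle between two independent uniform directions in $\mathbb R^n$. These are Gegenbauer polynomials (Szegő 1975, §4.7). They satisfy $P_0=1$, $P_{-1}=0$ and

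$$tP_j=a_{j+1}P_{j+1}+a_jP_{j-1},\qquad 4a_j^2=1-\frac{(n-2)(n-4)}{(2j+n-2)(2j+n-4)} .$$

For $n>4$, the $a_j$ increase. Let $t\ge2a_K$ and $d_j=\operatorname{arcosh}(t/2a_j)$. We claim that $P_j(t)/P_{j-1}(t)\ge e^{d_j}$ for $1\le j\le K$. This holds for $j=1$. The quantity $a_je^{-d_j}=\frac12\big(t-(t^2-4a_j^2)^{1/2}\big)$ increases with $j$, so by induction

$$a_{j+1}\frac{P_{j+1}}{P_j}\ge t-a_je^{-d_j}\ge t-a_{j+1}e^{-d_{j+1}}=a_{j+1}e^{d_{j+1}} .$$

Thus $\ln P_K(t)\ge\sum_{j\le K}d_j$, and this bound increases with $t$.

Take $K=\lfloor n/(e^{2\omega}-1)\rfloor$, or $K=0$ if $R_2=0$. Under the substitution $\lambda=1/(e^{2\omega'}-1)$, we have

$$g(\omega')=(1+\lambda)\ln(1+\lambda)-\lambda\ln\lambda,\qquad\frac{dg}{d\lambda}=2\omega',\qquad2a_{\lceil\lambda n\rceil}\to\frac1{\cosh\omega'} .$$

The first identity gives $\binom{n+K}K\le e^{nR_2}$. For $R_2>0$ and fixed $t\in(1/\cosh\omega,1)$, Fatou's lemma and Lemma 2 give

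$$\liminf_n\frac2n\sum_{j\le K}d_j\ge\int_0^{R_2}\frac{\operatorname{arcosh}(t\cosh g^{-1}(R))}{g^{-1}(R)}\,dR=D_t(0,0)-D_t(0,R_2). \tag{12}$$

Let $\varrho(\mathbf x)$ be proportional to $|\mathbf x|^{2K}e^{-K|\mathbf x|^2/n}$, with mean one under the standard Gaussian. Define

$$f_i(\mathbf x,\mathbf y)=P_K\Big(\frac{\mathbf x\cdot\mathbf y}{|\mathbf x||\mathbf y|}\Big)\sqrt{\varrho(\mathbf x)\varrho(\mathbf y)\gamma_0(\mathbf x,\mathbf y)} .$$

Lengths and directions are independent under $\gamma_0$, so $f_i^2$ is a density. Since $P_K$ has the parity of $K$, the function $f_i$ is a fully factorized Gaussian times a polynomial of degree $K$ in each of $\mathbf x$ and $\mathbf y$.

The maximum of $\varrho$ is at least one and is attained at $|\mathbf x|^2=n$. Hence $\varrho(\mathbf x)\ge(be^{1-b})^K$, where $b=|\mathbf x|^2/n$. Under $\gamma_r$ we have $b\to1$, the cosine tends to $r$, and $\frac1n\ln(\gamma_r/\gamma_0)\to-\frac12\ln(1-r^2)$, all in probability.

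Now restore the index, and put $f=\prod_if_i$ and $L=\sum_iD_{\rho_i}(R_1^i,R_2^i)$. Applying (12) with $t$ just below $r_i$ gives

$$\Pr_{\gamma_r}\big[\ln(\gamma_r/f^2)\le n(L+\epsilon)\big]\to1. \tag{13}$$

**The case $R_1=0$.** Here $p^{\otimes n}=\gamma_r$. Take $q\propto(f+2\cos\phi\,\sqrt{\gamma_0})^2$, whose normalizing constant is at most $9$. By Jensen's formula, the mean of $\ln|a+2\cos\phi|$ over uniform $\phi$ is at least $(\ln|a/2|)_+$. So for some $\phi$,

$$\mathrm{KL}(\gamma_r\|q)\le\mathrm{KL}(\gamma_r\|\gamma_0)-\mathbb E_{\gamma_r}\Big(\ln\frac{f^2}{4\gamma_0}\Big)_++\ln9 .$$

By (13) and the law of large numbers, this is at most $n(L+\epsilon)+o(n)$.

**The case $R_1>0$.** Write $p$ for $p^{\otimes n}$. After scaling, $p$ is the law of $\mathbf V=\mathbf Z+\mathbf M$, with $\mathbf Z\sim\gamma_r$ independent of $\mathbf M$. The vector $\mathbf M$ adds to both coordinates of each pair a common Gaussian of variance $(\rho_i-r_i)/(1-\rho_i)$.

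Let $\iota(\mathbf v,\mathbf m)=\ln(\gamma_r(\mathbf v-\mathbf m)/p(\mathbf v))$. Then $\iota(\mathbf V,\mathbf M)/n$ tends in probability to $(h(p)-h(\gamma_r))/n=\sum_iR_1^i=:I$. Call $(\mathbf v,\mathbf m)$ *good* if

$$\iota(\mathbf v,\mathbf m)\le n(I+\epsilon)\quad\text{and}\quad f(\mathbf v-\mathbf m)^2\ge p(\mathbf v)e^{n(I-L-2\epsilon)} .$$

By (13), $(\mathbf V,\mathbf M)$ is good with probability tending to one.

The law of $\mathbf M$ given $\mathbf V=\mathbf v$ has density $e^\iota$ with respect to the law of $\mathbf M$. So for $\mathbf v$ outside a set of vanishing probability, an independent copy of $\mathbf M$ is good with probability at least $\frac12e^{-n(I+\epsilon)}$. Draw $N=\lceil e^{n(I+2\epsilon)}\rceil$ independent copies. For some outcome $\mathbf m_1,\dots,\mathbf m_N$, the vector $\mathbf V$ has a good partner among them with probability $1-o(1)$. Set

$$q(\mathbf v)=\frac12p(\mathbf x)p(\mathbf y)+\frac1{2N}\sum_kf(\mathbf v-\mathbf m_k)^2 .$$

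When there is a good partner, $\ln(p/q)\le n(L+4\epsilon)+\ln4$. Otherwise $\ln(p/q)\le\ln\big(2p(\mathbf v)/(p(\mathbf x)p(\mathbf y))\big)$, which has $L^2(p)$ norm $O(n)$. By Cauchy–Schwarz, the second case contributes $o(n)$ to the divergence.

**The circuit.** For each $k$, we can write $f(\mathbf v-\mathbf m_k)=\sum_{j,l}C_{jl}\,a_{kj}(\mathbf x)b_{kl}(\mathbf y)$. The functions $a_{kj},b_{kl}$ are shifted monomials times Gaussians, so they are fully factorized. Each of $j$ and $l$ takes at most $\prod_i\binom{n+K_i}{K_i}$ values.

Put the univariate factors at the inputs. Use identity weights in every region below the root, except that region $\mathbf Y$ applies the matrix $C$ for each $k$. The root weights are the square roots of the mixture weights. All 1-norm latents then take a common value $k$, and the circuit computes the required sum of squares. The extra product term needs one more 1-norm state if $R_1>0$. It needs one more 2-norm state if $R_1=0<R_2$. If both rates vanish, take $q=p(\mathbf x)p(\mathbf y)$.

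Letting $\epsilon$ and the initial decrease of the rates tend slowly to zero completes the proof. ∎

### A.4 Proof of Theorem 1

**Convexity.** Let $R^0$ be an interior point at which $\delta>0$, and let $(-\theta,-\beta)$ be the gradient of $D_\rho$ there. By Lemma 2, $0<\theta<\beta<1$, and the rates (3) for these slopes are $R^0$.

Apply Proposition 1 to $n$ copies of one pair, with $q$ from Proposition 2 at arbitrary rates $R$. Dividing by $n$ and letting $n\to\infty$ gives

$$D_\rho(R)+\theta R_1+\beta R_2\ge D_\rho(R^0)+\theta R_1^0+\beta R_2^0 .$$

So $D_\rho$ has a supporting plane at $R^0$. Where $\delta=0$, the zero plane supports it. Thus $D_\rho$ is convex, and so is $\mathcal D$.

**Slopes.** The function $\mathcal D$ is continuous and non-increasing. At an interior point, modifying an optimal allocation and using Lemma 2 gives, for small $\epsilon>0$,

$$\mathcal D(R_1,R_2-\epsilon)\le\mathcal D(R_1,R_2)+\epsilon,\qquad\mathcal D(R_1-\epsilon,R_2+\epsilon)\le\mathcal D(R_1,R_2).$$

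Every subgradient $(-\theta,-\beta)$ at such a point therefore satisfies $0\le\theta\le\beta\le1$.

**Duality.** Proposition 1 implies

$$\mathrm{KL}(\tilde p\|q)+\theta(\ln N_1+\Delta)+\beta\ln N_2\ge\min_{R'}\big[\mathcal D(R')+\theta R_1'+\beta R_2'\big] \tag{14}$$

for $0<\theta<\beta<1$. Since $\mathcal D$ vanishes when either rate is large, the minimum can be taken over a fixed compact set. Both sides are then continuous in $(\theta,\beta)$, so (14) holds for $0\le\theta\le\beta\le1$.

Choose a subgradient $(-\theta,-\beta)$ at $R=(\ln N_1+\Delta+\epsilon,\ \ln N_2+\epsilon)$. The minimum in (14) is attained at $R$, so $\mathrm{KL}(\tilde p\|q)\ge\mathcal D(R)$. Letting $\epsilon\to0$ proves (c), and (a) is the case $\Delta=0$.

For (b), convexity shows that dividing the rates equally among the $n$ copies is optimal. Part (a) then gives $L_n\ge n\mathcal D(R_1,R_2)$. Proposition 2 and Lemma 1 give the upper bound. ∎
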